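# Decoupling with Zero Expected Harm: Which Preference Guarantees Can Hold Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

A group that discloses its sensitive attributes should be served at least as well as if it had withheld or misreported them. We ask when such *preference guarantees* can hold exactly: in expectation over an i.i.d. sample, for every distribution and sample size, with no error term. We allow randomized binary classifiers and give each group a set of *outside options*, each a lottery over the classifiers of other groups. Under a mild separation condition, exact guarantees are compatible with consistent learning of a VC class if and only if each group has at most one option and following the options from group to group terminates with probability one. Rationality is therefore attainable, as is a guarantee at every split of a tree of groups. Envy-freeness is not.

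The positive result is a polynomial-time procedure that post-processes arbitrary classifiers, using deliberately biased splits of a validation set to cancel the expected cost of mistaken decisions. For disjoint groups whose options all lead to a pooled classifier, and a large enough total sample, we show that a group needs $\Theta((d+\ln(\tau/\eta))/\varepsilon^2)$ examples to reach excess risk $\varepsilon$. Here $d$ is the VC dimension, $\eta\le\varepsilon\le 1/16$ bounds the excess risk of the pooled classifier, and $\tau$ is the largest expected length of a chain of options.

## 1. Introduction

Clinical prediction models often ask patients for attributes such as sex, age and ethnicity. A model fitted to one group can capture differences that a pooled model misses. It can also overfit, leaving the group worse off for having answered.

Ustun, Liu and Parkes (2019) proposed two conditions for the fair use of such attributes. Under *rationality*, a group's classifier is at least as accurate for that group as the pooled classifier. Under *envy-freeness*, it is at least as accurate as the classifier of any other group. They certify both conditions with high probability when all empirical preference gaps are positive and each group has on the order of $\ln|\mathcal H|/\mathrm{gap}^2$ examples. The certificate does not cover small groups or groups that are nearly indifferent, which are the groups most at risk from decoupling.

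We would like to promise every group, before seeing any data, that its expected harm is at most zero. Giving everyone the same classifier keeps this promise. The question is whether we can keep it while learning a good classifier for each group.

A simple example shows the difficulty. Suppose that everyone in a 10% minority has label $-1$ and everyone else has label $+1$. If the pooled classifier is the empirical risk minimizer, then *every* procedure that keeps the promise classifies the minority correctly with probability at most $0.8^{n/2}$ (Proposition 4). The pooled and group classifiers must therefore be designed together.

Our main contributions are:

- We characterize the systems of guarantees that a consistent procedure can meet exactly, under a separation condition that covers all ways of withholding attributes (Theorem 1).
- We give a procedure that turns arbitrary candidate classifiers into randomized classifiers meeting any system on the feasible side of this characterization. The groups may overlap, and all comparisons share one validation set (Theorem 2).
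- For disjoint groups whose options lead to a pooled classifier, we prove matching bounds on the data that a group needs. The bounds hold for each such system and depend on it only through $\tau$ (Theorem 3).

**Related Work** Preference-based fairness for classifiers was introduced by Zafar et al. (2017), and decoupling was studied by Dwork et al. (2018). Our closest predecessor is Ustun et al. (2019), from whom we take the two guarantees, the use of trees, and the comparison of classifiers by paired tests. Later work audits these guarantees (Suriyakumar et al., 2023), bounds the power of audits (Monteiro Paes et al., 2022), and lets individuals choose what to report (Joren et al., 2023). Balcan et al. (2019) study approximate envy-freeness among individuals. Deng and Hsu (2024) obtain near-optimal risk on all groups of a hierarchy, up to an additive error that is larger for smaller groups. Guarantees with an error term or a failure probability do not imply ours. Nor does ours imply that every realized classifier is preferred.

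Exact guarantees in expectation have other precedents. Schlag (1998) and Börgers et al. (2004) characterize update rules that improve expected payoffs in every environment. Pestov (2022) and Bousquet et al. (2022) construct learners whose expected risk never increases with the sample size. For one comparison between two fixed classifiers, our requirement amounts to the classical notion of an unbiased test (Lehmann & Romano, 2005). The difficulty here is that a group's alternative is itself chosen using that group's data, as in inference after selection (Fithian et al., 2014).

Our tests use a standard mixture of bets (Cover, 1991; Waudby-Smith & Ramdas, 2024). The logarithmic price in our lower bound is related to the constrained risk inequality of Brown and Low (1996). To our knowledge, the characterization and the correction by biased splits are new.

## 2. Problem Statement

We observe $n$ i.i.d. examples $(x_i,y_i,z_i)$ from a distribution $P$, with features $x_i\in\mathcal X$, labels $y_i\in\{\pm1\}$, and group attributes $z_i$ in a finite set $Z$. We call the elements of $Z$ *atoms*. We fix a family $V$ of distinct nonempty subsets of $Z$, called *groups*, and write $\pi_v=P(z\in v)$.

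A randomized classifier is a function $h:\mathcal X\to[-1,1]$ that predicts $+1$ with probability $(1+h(x))/2$. Its risk on a group with $\pi_v>0$ is
$$R_v(h)=\mathbb E\left[\tfrac12(1-y\,h(x))\mid z\in v\right].$$

A *procedure* maps a sample of any size, possibly at random, to classifiers $(h_v)_{v\in V}$. Given a class $\mathcal H$ of deterministic classifiers, the *excess risk* of group $v$ is $\mathbb E R_v(h_v)-\inf_{h\in\mathcal H}R_v(h)$. The procedure is *consistent* if this quantity has limit superior at most zero for every $P$ and every group with $\pi_v>0$. We make the usual measurability assumptions.

**Outside Options** An *outside option* for $v$ is a probability distribution $q$ on $V\setminus\{v\}$. A *preference system* gives each group a set $O_v$ of options, possibly empty. The *harm* to $v$ relative to $q$ is
$$\mathrm{harm}_v(q)=R_v(h_v)-\sum_u q(u)R_v(h_u).$$
The *violation* of a procedure at sample size $n$ is
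$$\gamma_n=\sup_{P}\ \sup_{v:\,\pi_v>0}\ \sup_{q\in O_v}\ \max\{0,\ \mathbb E\,\mathrm{harm}_v(q)\}.$$
The expectation is over the sample and the procedure's randomness. The guarantees hold *exactly* if $\gamma_n=0$.

Rationality gives each atom one option, the classifier of the *pooled group* $Z$, which we index by $0$. Envy-freeness gives it one option for each other atom.

**Simple Systems** A system is *simple* if every group has at most one option. Groups with no option are *roots*. Let $Q$ be the matrix whose row $v$ is the option of $v$, or zero if $v$ is a root. It defines a random walk that follows options until it reaches a root. Put
$$G=\sum_{t\ge0}Q^t,\qquad \tau=\max_v\sum_uG(v,u)\in[1,\infty].$$
Then $G(v,u)$ is the expected number of visits to $u$ by a walk from $v$. We have $\tau<\infty$ if and only if the walk from every group terminates with probability one.

**Separated Systems** A system is *separated* if, for each $v$, the sets $u\setminus v$ are nonempty and distinct as $u$ ranges over the groups to which some option of $v$ gives positive probability. This always holds when the options involve only supersets of $v$, that is, withholding information. It also always holds when $V$ consists of at least three atoms and the pooled group.

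## 3. Preference Guarantees

We first determine which guarantees can hold (see Appendices A and B for the proof).

**Theorem 1** *Let $\mathcal H$ have VC dimension $1\le d<\infty$.*

1. *If the system is simple and $\tau<\infty$, some consistent procedure has $\gamma_n=0$ for all $n$.*
2. *If the system is simple and $\tau=\infty$, every consistent procedure has $\gamma_n>0$ for all large $n$.*
3. *If the system is separated and not simple, there is $c>0$, depending only on the system, such that every consistent procedure has $\gamma_n\ge c$ for all large $n$. Even among distributions with equally likely atoms, its violation is at least $c/\sqrt n$ for all large $n$.*

*In particular, a consistent procedure can meet a separated system exactly if and only if the system is simple and $\tau<\infty$.*

| Groups | Outside options | $\tau$ | Attainable exactly? |
|---|---|---|---|
| Atoms and the pooled group | The pooled classifier | $2$ | Yes |
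| Nodes of a tree of depth $D$ | The parent | $D+1$ | Yes |
| All partial reports of $r$ attributes | Withhold a random reported attribute | $r+1$ | Yes |
| Atoms and the pooled group | Withhold with probability $\zeta>0$, otherwise claim a random other atom | $1+1/\zeta$ | Yes |
| At least two atoms | Claim a random other atom | $\infty$ | No |
| Nodes of a tree of depth at least 2 | Each ancestor | not simple | No |
| All partial reports of $r\ge2$ attributes | Withhold any one reported attribute | not simple | No |

*Table 1.* Consequences of Theorem 1. Envy-freeness implies the guarantee in the fifth row, so it is unattainable even for two groups.

The theorem gives trees a special status. If every group must prefer its classifier to that of each minimal group strictly containing it, exact guarantees are attainable precisely when no group has two such parents.

The positive part follows from a result about arbitrary classifiers (see Appendix A).

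**Theorem 2** *Fix a simple system with $\tau<\infty$, candidate classifiers $(g_v)_{v\in V}$, and $\eta\in(0,1)$. Given $n$ i.i.d. examples, Algorithm 1 returns randomized classifiers $(h_v)$ such that, for every $n$, every $P$, and every group with $\pi_v>0$:*

- *(a) If $v$ has the option $q$, then $\mathbb E\,\mathrm{harm}_v(q)\le0$ and $\mathbb E\max\{0,\mathrm{harm}_v(q)\}\le\eta/(2\tau)$.*
- *(b) If $v$ is a root, then $h_v=(1-\eta)g_v$.*
- *(c) For every $\varepsilon\in[\eta,1]$,*
$$n\pi_v\ge\frac{320}{\varepsilon^2}\ln\frac{5\tau}{\eta}\quad\Longrightarrow\quad\mathbb E R_v(h_v)\le R_v(g_v)+\eta+\varepsilon .$$

The second bound in (a) shows that large losses are not being offset by large gains. By (b), a pooled root simply replaces its prediction by a fair coin with probability $\eta$, so it need not use sensitive attributes at all.

We next show that the dependence on $\varepsilon$, $\eta$ and $\tau$ is optimal. Call a system *flat* if $V$ consists of at least two atoms and the pooled group, every atom has exactly one option, and the pooled group has none. Call a procedure *$(m,\varepsilon,\eta)$-accurate* at sample size $n$ if, for every $P$, the pooled group has excess risk at most $\eta$ and every atom with $n\pi_z\ge m$ has excess risk at most $\varepsilon$.

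**Theorem 3** *There are universal constants $c,C>0$ with the following property. Take any flat system, any $\mathcal H$ of VC dimension $1\le d<\infty$, and any $0<\eta\le\varepsilon\le1/16$.*

- *(a) If $\tau<\infty$, $n\ge Cd/\eta^2$ and $m\ge C\varepsilon^{-2}(d+\ln(\tau/\eta))$, some $(m,\varepsilon,\eta)$-accurate procedure has $\gamma_n=0$.*
- *(b) If $n\ge2|Z|m>0$ and some $(m,\varepsilon,\eta)$-accurate procedure has $\gamma_n\le\gamma$, then*
$$m\ \ge\ \frac{c}{\varepsilon^2}\left(d+\ln\frac1{\eta/\tau+\gamma/\varepsilon}\right).$$
*When $\tau=\infty$ and $\gamma=0$, this means that no such procedure exists.*

The proof is in Appendices A and C. For large $n$, it has the following consequences:

- Exact rationality needs $\Theta((d+\ln(1/\eta))/\varepsilon^2)$ examples per group, regardless of the number of groups. Smaller groups are still protected from harm.
- A more accurate pooled classifier raises the amount of evidence that a minority needs in order to depart from it.
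- If $\tau=\infty$, $\eta=\varepsilon$ and $0<\gamma\le\varepsilon^2$, then violation $\gamma$ needs $\Theta((d+\ln(1/\gamma))/\varepsilon^2)$ examples per group. For the upper bound, mix each option with the pooled classifier at weight $\gamma$ and apply (a), with $\tau\le1+1/\gamma$.

Finally, the pooled classifier cannot be left as it is (see Appendix B).

**Proposition 4** *Suppose that $|Z|\ge2$, that $d\ge1$, and that $h_0$ minimizes empirical risk over $\mathcal H$ on all $n$ examples. Suppose that an atom $w$ has $\mathbb E R_w(h_w)\le\mathbb E R_w(h_0)$ for every $P$ with $\pi_w>0$. Then for every $\pi\in(0,1/8)$ there is a distribution with $\pi_w=\pi$ under which $\inf_{\mathcal H}R_w=0$ but $\mathbb E R_w(h_w)\ge1-(8\pi)^{n/2}$.*

## 4. Training Classifiers with Exact Guarantees

We use one part of the data to train a candidate $g_v$ for each group. This part may also be used to choose the groups, for example by growing a tree, since Theorem 2 applies conditionally on it. In this section, the $n$ examples are the remaining validation data. We set $\beta=\eta/(2\tau^2)$.

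### 4.1. Routine to Assign Provisional Classifiers

Each group inherits a candidate from its outside option. It switches to its own candidate if the evidence is strong. For groups $v,u$, define
$$W_i^{vu}=\mathbf 1\{z_i\in v\}\,\frac{y_i\,(g_v(x_i)-g_u(x_i))}2\in[-1,1].$$
When $\pi_v>0$, its mean is $\pi_v\Delta_{vu}$, where $\Delta_{vu}=R_v(g_u)-R_v(g_v)$. For a set of examples $J\subseteq\{1,\dots,n\}$, put
$$M_{vu}(J)=\int_0^1\prod_{i\in J}(1+\theta W_i^{vu})\,d\theta>0,\qquad r_{vu}(J)=\mathbf 1\{M_{vu}(J)\ge1/\beta\}.$$

Let $\mathbf e_u$ be the point mass on $u$. We define lotteries $p_v$ over the candidates. For a root, $p_v=\mathbf e_v$. For any other group,
$$s_v=\sum_wQ(v,w)\,p_w,\qquad p_v=s_v+\sum_us_v(u)\,r_{vu}(J)\,(\mathbf e_v-\mathbf e_u).\tag{1}$$
This linear system has a unique solution (Lemma 6). The weight that $v$ moves from candidate $u$ to its own is
$$F_{vu}(J)=s_v(u)\,r_{vu}(J).$$
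We set $F_{vu}=0$ when $v$ is a root.

### 4.2. Routine to Cancel Expected Harm

The provisional assignment sometimes makes a harmful switch. We cannot compute how often, because $s_v$ depends on other tests run on the same data.

Instead, we rerun the routine on a *tilted split*, which favors the examples that support the switch. After a reweighting, the rerun overestimates the expected weight of a harmful switch and underestimates that of a helpful one. Subtracting the estimate leaves a net expected switch of the right sign. The estimate is always tiny, so a small amount of noise leaves room to subtract it.

> **Algorithm 1** Decoupling with Tilted Splits
>
> 1. Form $J$ by including each example independently with probability $1/2$. Solve (1), and set $f_v=\sum_up_v(u)g_u$.
> 2. For each pair $(v,u)$:
>    - Draw $\theta$ uniformly from $[0,1]$.
>    - Form $J_{vu}$ by including each example $i$ independently with probability $(1+\theta W_i^{vu})/2$.
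>    - Redo all tests and solve (1) on $J_{vu}$. Set $C_{vu}=F_{vu}(J_{vu})/M_{vu}(J_{vu})$.
> 3. Set $c_v=\sum_wG(v,w)\sum_uC_{wu}(g_w-g_u)$.
> 4. Return $h_v=(1-\eta)(f_v-c_v)$.

The algorithm integrates polynomials of degree at most $n$ and solves linear systems in $|V|^2$ unknowns. It uses polynomially many arithmetic operations in $n$ and $|V|$, and it never retrains a candidate.

### 4.3. Other Losses

For any loss with values in $[0,1]$, let $W_i^{vu}$ be $\mathbf 1\{z_i\in v\}$ times the loss of $g_u$ minus the loss of $g_v$ on example $i$. Take $\beta=\eta/(|V|\tau^2)$. Read the output of step 4 as a vector of weights on the candidates, and add $\eta/|V|$ to every weight.

The correction removes at most $\beta\tau^2=\eta/|V|$ from any weight, so the result is a lottery over the candidates. The added weights cancel in every comparison. The proof of Theorem 2 then gives (a), and gives (c) with $2\eta$ in place of the additive $\eta$ and $\ln(5|V|\tau/\eta)$ in place of the logarithm. In this version, the roots occasionally use other groups' candidates.

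## 5. Discussion

Rationality and envy-freeness both hold when every group receives its best classifier, but they behave differently in finite samples. A group of any size can be fully protected against one alternative, at a logarithmic cost in data, as long as the chain of alternatives ends. Two separated alternatives make this impossible, even approximately if the group may be rare. A designer who wants an unconditional promise must therefore choose which alternative it refers to.

Our guarantees average over the sample and use randomized classifiers. Their baseline is the pooled classifier that the procedure deploys, which is trained on part of the data and slightly randomized. The impossibility results concern binary classification error, and the matching lower bound concerns flat systems. We have not classified the systems that are neither simple nor separated.

## A. Proofs of the Upper Bounds

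We begin with the property of tilted splits that makes the guarantees exact. The statistic $F$ below is arbitrary, so it may include the outcomes of any other tests on the same examples.

**Lemma 5 (Tilted Splits)** *Let $W_i\in[-1,1]$ be a fixed function of the $i$-th of $n$ i.i.d. examples, with mean $\mu$. Put $M(J)=\int_0^1\prod_{i\in J}(1+\theta W_i)\,d\theta$. Let $F(J)\ge0$ be a bounded function of $J$ and the examples indexed by $J$. Let $J$ be a fair split and $J'$ a tilted split, as in Algorithm 1. Then*
$$\mu\cdot\mathbb E\left[F(J)-\frac{F(J')}{M(J')}\right]\ge0 .$$

**Proof** Given the sample, $J'$ equals a fixed set $I$ with probability
$$2^{-n}\int_0^1\prod_{i\in I}(1+\theta W_i)\prod_{i\notin I}(1-\theta W_i)\,d\theta .$$
The examples outside $I$ are independent of each other and of those inside $I$. Integrating them out gives
$$\mathbb E\,\frac{F(J')}{M(J')}=2^{-n}\sum_I\mathbb E\left[\frac{F(I)}{M(I)}\int_0^1(1-\theta\mu)^{n-|I|}\prod_{i\in I}(1+\theta W_i)\,d\theta\right].$$
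Without the factor $(1-\theta\mu)^{n-|I|}$, the right side would be $2^{-n}\sum_I\mathbb EF(I)=\mathbb EF(J)$. This factor is at most $1$ when $\mu\ge0$ and at least $1$ when $\mu\le0$. All factors are nonnegative, so the claim follows. ∎

**Lemma 6 (Provisional Lotteries)** *If $\tau<\infty$, system (1) has a unique solution for every $J$. Each $p_v$ is a probability vector, and $s_v(u)\le G(v,u)$.*

**Proof** Run the walk $v=v_0,v_1,\dots,v_T$ until it reaches a root. Start with the candidate of $v_T$ and retrace the path. At each $v_t$ with $t<T$, replace the current candidate $u$ by $v_t$ if $r_{v_tu}(J)=1$. Let $p_v$ be the law of the final candidate.

By the Markov property, these laws solve (1), and $s_v$ is the law of the candidate just before the last step. That candidate belongs to a visited group, so $s_v(u)\le G(v,u)$.

The map from $s_v$ to $p_v$ is linear and does not increase the $\ell_1$ norm. Hence the vector $\xi$ of $\ell_1$ distances between two solutions satisfies $0\le\xi\le Q\xi$. Since $Q^t\to0$, we get $\xi=0$. ∎

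**Proof of Theorem 2**

*The outputs are classifiers.* The weight $F_{vu}$ vanishes unless $M_{vu}\ge1/\beta$. By Lemma 6,
$$0\le C_{vu}\le\beta\,G(v,u).\tag{2}$$
Thus $\|c_v\|_\infty\le2\beta\tau^2=\eta$. It follows that $\|h_v\|_\infty\le(1-\eta)(1+\eta)\le1$ and $\|h_v-f_v\|_\infty\le2\eta$. For a root, $f_v=g_v$ and $c_v=0$, which proves (b).

*Harm.* Let $v$ have the option $q$. From (1) and the identity $(I-Q)G=I$,
$$f_v-\sum_wq(w)f_w=\sum_uF_{vu}(J)(g_v-g_u),\qquad c_v-\sum_wq(w)c_w=\sum_uC_{vu}(g_v-g_u).$$
Since risk is affine in the classifier,
$$\mathrm{harm}_v(q)=-(1-\eta)\sum_u\Delta_{vu}\,\big(F_{vu}(J)-C_{vu}\big).\tag{3}$$
By Lemma 5 with $\mu=\pi_v\Delta_{vu}$, each term of the sum has nonnegative expectation. So the expected harm is at most zero.

Also, (3) is at most
$$\sum_{u:\,\Delta_{vu}>0}C_{vu}+\sum_{u:\,\Delta_{vu}<0}F_{vu}(J).$$
When $\Delta_{vu}<0$, Lemma 5 gives $\mathbb EF_{vu}(J)\le\mathbb EC_{vu}$. By (2), this nonnegative bound has expectation at most $\beta\tau=\eta/(2\tau)$. This proves (a).

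*Accuracy.* We have $R_v(h_v)\le R_v(f_v)+\eta$, which settles (c) for roots. For any other group,
$$R_v(f_v)-R_v(g_v)=\sum_us_v(u)(1-r_{vu})\Delta_{vu}\le\frac\varepsilon2+\sum_{u:\,\Delta_{vu}>\varepsilon/2}G(v,u)(1-r_{vu}).\tag{4}$$
Fix $u$ with $\Delta_{vu}>\varepsilon/2$. Put $\theta_0=\varepsilon/8$ and $\Lambda(\theta)=\sum_{i\in J}\ln(1+\theta W_i^{vu})$.

The function $\Lambda$ is concave and $\Lambda(0)=0$. If $\Lambda(\theta_0)\ge0$, then $\Lambda\ge\Lambda(\theta_0)/2$ on $[\theta_0/2,\theta_0]$, so $M_{vu}(J)\ge(\theta_0/2)e^{\Lambda(\theta_0)/2}$. Therefore, whatever the sign of $\Lambda(\theta_0)$,
$$r_{vu}=0\quad\Longrightarrow\quad e^{\Lambda(\theta_0)}\le\left(\frac2{\beta\theta_0}\right)^2=\frac{1024\,\tau^4}{\eta^2\varepsilon^2}.$$

Each example enters $J$ with probability $1/2$, and $1/(1+t)\le1-t+2t^2$ for $t\ge-1/2$. Hence
$$\mathbb E\,e^{-\Lambda(\theta_0)}\le\left(1+\frac{\pi_v}2\big(2\theta_0^2-\theta_0\Delta_{vu}\big)\right)^n\le e^{-n\pi_v\varepsilon^2/64}\le\left(\frac\eta{5\tau}\right)^5 .$$
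By Markov's inequality and $\eta\le\varepsilon$,
$$\mathbb P(r_{vu}=0)\le\frac{1024\,\eta^3}{3125\,\tau\varepsilon^2}\le\frac\varepsilon{2\tau}.$$
Taking expectations in (4) proves (c). ∎

**Proof of Theorems 1(1) and 3(a)** Let $g_v$ minimize empirical risk on the members of $v$ among the first $\lfloor n/2\rfloor$ examples. Run Algorithm 1 on the remaining examples. Theorem 2(a), applied conditionally on the first part, gives $\gamma_n=0$.

Empirical risk minimization on $N$ i.i.d. examples has expected excess risk $O(\sqrt{d/(N+1)})$, with a universal constant (Boucheron et al., 2005). Here $N$ is binomial and $\mathbb E[1/(N+1)]\le2/(n\pi_v)$. By Jensen's inequality, $g_v$ has expected excess risk $O(\sqrt{d/(n\pi_v)})$.

For Theorem 1(1), use the noise level $1/(n+2)$ and apply Theorem 2(c) with $\varepsilon=n^{-1/4}$. For Theorem 3(a), apply Theorem 2(b) and (c) with the parameters $\eta/3$ and $\varepsilon/3$. ∎

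## B. Proofs of the Impossibility Results

Since $d\ge1$, there is a point $x_0$ at which $\mathcal H$ realizes both labels. In this appendix, every example has $x=x_0$. Write $\mu_z$ for the mean label of atom $z$ and $\mu_v$ for that of group $v$. Put $a_v=\mathbb E\,h_v(x_0)$. Then
$$\text{excess risk of }v=\frac{|\mu_v|-\mu_va_v}2,\qquad\mathbb E\,\mathrm{harm}_v(q)=\frac{\mu_v}2\Big(\sum_uq(u)a_u-a_v\Big).\tag{5}$$
For fixed $n$, each $a_v$ is a polynomial in the probabilities of the pairs $(y,z)$. For a fixed distribution with $\mu_v\ne0$, consistency forces $a_v\to\operatorname{sign}\mu_v$.

**Proof of Theorem 1(2)** As $\tau=\infty$, the walk has a closed irreducible class $K$ that contains no root. It has at least two groups, since no option puts weight on its own group. Let $\rho>0$ be its stationary distribution.

Make the atoms equally likely, and suppose that $\gamma_n=0$. If all $\mu_z$ are positive, then (5) gives $a_v-(Qa)_v\ge0$ for $v\in K$. These differences have $\rho$-weighted sum zero, so they all vanish. By irreducibility, $a$ is constant on $K$.

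Thus, for distinct $u,v\in K$, the polynomials $a_u$ and $a_v$ agree on $(0,1)^Z$, and hence everywhere. The indicator vectors of $u$ and $v$ are linearly independent, so there is a fixed choice of means with $\mu_u>0>\mu_v$. There, consistency gives $a_u>0>a_v$ for all large $n$. So $\gamma_n>0$ for all large $n$. ∎

**Proof of Theorem 1(3)** Let $q\ne q'$ be options of $v$, and let $U$ be the union of their supports. For $u\in U$, define the linear form $L_u(\mu)=\sum_{z\in u\setminus v}\mu_z$ on $\mathbb R^{Z\setminus v}$. By separation, these forms have distinct hyperplanes as kernels.

Choose $u$ with $q(u)\ne q'(u)$, and a point on its hyperplane that lies on none of the others. Crossing the hyperplane there changes
$$\sigma(\mu)=\sum_{u\in U}(q(u)-q'(u))\operatorname{sign}L_u(\mu)$$
by a nonzero amount. After rescaling and possibly negating, we obtain $\mu\in[-1,1]^{Z\setminus v}$ with all $L_u(\mu)\neq0$ and $\sigma(\mu)=2c_0>0$. Note that $c_0\le1$. Write $A=\sum_uq(u)a_u$ and $B=\sum_uq'(u)a_u$.

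*A rare group.* Take the uniform distribution on $Z\setminus v$ with means $\mu$. Consistency gives $A-B\ge c_0$ for all large $n$. Fix such an $n$. Move mass $s$ to an atom of $v$, first with label $+1$ and then with label $-1$. Letting $s\downarrow0$ in (5) gives
$$A-a_v\le2\gamma_n,\qquad a_v-B\le2\gamma_n .$$
Hence $\gamma_n\ge c_0/4$.

*Equally likely atoms.* Let $P_t$ be uniform on $Z$, with means $\mu$ outside $v$ and $t$ inside $v$. Let $\gamma$ be the violation over these distributions. Under $P_0$ we again have $A-B\ge c_0$ for all large $n$. For $0<t\le1/\sqrt n$, the chi-squared bound gives
$$\mathrm{TV}(P_{\pm t}^n,P_0^n)\le\tfrac12\sqrt{(1+t^2)^n-1}\le t\sqrt n .$$
By (5), $A-a_v\le2\gamma/t$ under $P_t$, and $a_v-B\le2\gamma/t$ under $P_{-t}$. Each left side is the mean of a statistic in $[-2,2]$, so it is within $4t\sqrt n$ of its value under $P_0$. Adding the inequalities gives
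$$c_0\le4\gamma/t+8t\sqrt n.$$
Taking $t=c_0/(16\sqrt n)$ yields $\gamma\ge c_0^2/(128\sqrt n)$. ∎

**Proof of Proposition 4** Give $w$ mass $\pi$, and give all other examples the label $+1$. By assumption, $\mu_w(a_w-a_0)\ge0$ for all $\mu_w$. By continuity, $a_w=a_0$ when $\mu_w=0$.

At $\mu_w=0$, the pooled classifier predicts $-1$ only if at least half of the labels are negative. This has probability at most $2^n(\pi/2)^{n/2}=(2\pi)^{n/2}$. The same bound therefore holds for the probability that $h_w$ predicts $-1$.

Changing $\mu_w$ to $-1$ multiplies the probability of any sample by at most $2^n$. So $h_w$ is then correct with probability at most $(8\pi)^{n/2}$. ∎

## C. Proof of the Lower Bound on Group Size

When all groups prefer the same label, their gains over their options telescope along the walk. Some group must then have a very small gain over a whole interval of distributions. The following standard extrapolation argument shows that such a group needs many examples to respond when its preference is reversed.

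**Lemma 7 (Extrapolation)** *Let $\Psi$ be an entire function with $|\Psi(s)|\le2e^{\lambda|s|^2/2}$ on $\mathbb C$, for some $\lambda\ge 0$, and $|\Psi(-1)|\ge1$. Then $\int_1^2|\Psi(s)|\,ds\ge e^{-C(1+\lambda)}$ for a universal constant $C$.*

**Proof** Let $p$ be the Taylor polynomial of $\Psi$ of degree $D$. Cauchy's estimate on $|s|=160$ gives, for $|s|\le2$,
$$|\Psi(s)-p(s)|\le\omega:=2e^{12800\lambda}\,80^{-D}.$$
Expand $p$ in the Legendre polynomials $\mathsf P_j(2s-3)$, which are orthogonal on $[1,2]$ with squared norms $1/(2j+1)$. We have $|\mathsf P_j|\le1$ on $[-1,1]$ and $|\mathsf P_j(-5)|\le(5+\sqrt{24})^j\le10^j$. Therefore
$$|p(-1)|\le(D+1)^2\,10^D\int_1^2|p|\le40^D\int_1^2|p| .$$
With $\kappa=\int_1^2|\Psi|$, it follows that
$$1\le\omega+40^D(\kappa+\omega)\le40^D\kappa+4e^{12800\lambda}2^{-D}.$$
For $D=\lceil3+20000\lambda\rceil$, the last term is at most $1/2$. So $\kappa\ge40^{-D}/2$. ∎

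**Proof of Theorem 3(b)** Put $b=4\varepsilon\le1/4$.

*Step 1: the dimension term.* We use Assouad's argument. Give one atom mass $m/n$, spread uniformly over $d$ shattered points with mean labels $\pm b$. Let $\alpha$ be the largest total variation distance between the sample laws of two sign patterns that differ at one point.

Averaging over the sign patterns shows that $\varepsilon\ge b(1-\alpha)/2$, so $\alpha\ge1/2$. The Kullback–Leibler divergence between any two such laws is
$$\frac md\,b\ln\frac{1+b}{1-b}\le\frac{3b^2m}d.$$
Pinsker's inequality now gives
$$m\ge d/(96\varepsilon^2).\tag{6}$$

*Step 2: an atom with a small gain.* Return to the setting of Appendix B. Fix an atom $z_*$ with $\mu_{z_*}=1$, and call the other atoms *small*. Give each small atom mass $m/n$, so that $z_*$ has mass at least $1/2$. Draw the means of the small atoms independently and uniformly from $[b,2b]$. A bar denotes the average over this draw.

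For an atom $w$, put $\delta_w=a_w-(Qa)_w$. By (5), for every draw,
$$\delta_w\ge-\frac\gamma{2\varepsilon}\ \text{ for small }w,\qquad\delta_{z_*}\ge-2\gamma,\qquad a_0\ge1-4\eta.\tag{7}$$
Let $w$ be a small atom that minimizes $\bar\delta_w$.

Run the walk $v_0,v_1,\dots$ from an atom $v$, holding it at the pooled group once it arrives. Let $N_T$ be its expected number of visits to small atoms before time $T$. Any two visits to $z_*$ are separated by a visit to a small atom, so the expected number of visits to $z_*$ before time $T$ is at most $N_T+1$. Telescoping along the walk gives
$$N_T\,\bar\delta_w-2\gamma(N_T+1)\le\bar a_v-\mathbb E\,\bar a_{v_T}.\tag{8}$$

If $\tau=\infty$, choose $v$ with $N_T\to\infty$. The right side of (8) is at most $2$, so $\bar\delta_w\le2\gamma$.

If $\tau<\infty$, the right side tends to $\bar a_v-\bar a_0\le4\eta$. We can choose $v$ with $N_\infty\ge\max\{1,\tau/4\}$. Indeed, any small atom works when $\tau\le4$. Otherwise, the group attaining $\tau$ works, because it satisfies $\tau\le2N_\infty+2$.

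In both cases, $\bar\delta_w\le16\eta/\tau+4\gamma$.

*Step 3: reversing its preference.* For $t\in[-1,1]$, let $\Phi(t)$ be the value of $\delta_w$ when $\mu_w=t$, averaged over the means of the other small atoms. By (7), $|\Phi|\le\Phi+\gamma/\varepsilon$ on $[b,2b]$. Hence
$$\frac1b\int_b^{2b}|\Phi(t)|\,dt\le\frac{16\eta}\tau+\frac{2\gamma}\varepsilon.\tag{9}$$

When $\mu_w=-b$, every other group, including the pooled group, has mean label at least $b$. Accuracy and (5) give $a_w\le-1/2$ and $a_u\ge1/2$ for all $u\ne w$. Thus $\Phi(-b)\le-1$.

Let $Y=h_w(x_0)-\sum_uQ(w,u)h_u(x_0)\in[-2,2]$. Let $\mathbb E_0$ denote expectation when $\mu_w=0$, including the draw of the other means. A change of measure gives
$$\Phi(t)=\mathbb E_0\Big[Y\prod_{i=1}^n\big(1+t\,y_i\mathbf 1\{z_i=w\}\big)\Big].$$
This is a polynomial in $t$. For complex $t$, the Cauchy–Schwarz inequality gives
$$|\Phi(t)|\le2\left(1+\frac{m|t|^2}n\right)^{n/2}\le2e^{m|t|^2/2}.$$

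Apply Lemma 7 to $\Psi(s)=\Phi(bs)$, with $\lambda=16m\varepsilon^2$. Together with (9), it gives
$$\ln\frac1{\eta/\tau+\gamma/\varepsilon}\le C'(1+m\varepsilon^2)$$
for a universal constant $C'$. By (6), $1\le d\le96m\varepsilon^2$. Adding the two bounds completes the proof. ∎
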